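# On the Iteration Complexity of the Proximal Newton Algorithm with Arbitrary Step Sizes for Sparse Poisson Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The DC proximal Newton algorithm of Li et al. (2017) comes with a doubly logarithmic iteration bound for each stage, after a warm-up of unspecified length. We show that the warm-up can dominate this bound, and that no choice of step sizes prevents it. Our example is well-specified sparse Poisson regression with an i.i.d. design and a true parameter of arbitrarily small constant norm $r$. Let $n/s=\exp((\gamma+o(1))r\sqrt{2\log n})$, where $s$ is the sparsity. If $\gamma<1$, every damping or descent rule needs $\Omega(\sqrt{\log n}/\log\log n)$ iterations from the origin to decrease the objective by a constant. Armijo backtracking needs $\Omega(\log n)$ iterations to terminate, and unit steps need more than any power of $\log n$. For Gaussian designs, the first bound is attained within a factor of two when $0<\gamma<1$, and quadratic convergence begins after one damped step when $\gamma>1$.

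## 1 Introduction

We consider $n$ independent observations $(x_i,y_i)\in\mathbb R^d\times\mathbb N$, where $y_i$ is Poisson with mean $\exp(x_i^\top\theta^*)$ and $\theta^*$ has $s<n\ll d$ nonzero entries. The $\ell_1$-regularized likelihood estimator minimizes

$$\mathcal F(\theta)=\mathcal L(\theta)+\lambda\|\theta\|_1,\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\big(e^{x_i^\top\theta}-y_ix_i^\top\theta\big).\tag{1.1}$$

This problem is the first stage of the DC proximal Newton algorithm of Li et al. (2017). For generalized linear models with $n\gtrsim s\log d$, they bound the total number of Newton updates at precision $\varepsilon$ by

$$\mathcal O\big(T+\log\log(1/\varepsilon)\,(1+\log\log d)\big).$$

Here $T$ is the time spent reaching the region of quadratic convergence. They assert that $T$ is finite and that the region has constant radius.

**Related Work:** Local quadratic or superlinear convergence of proximal Newton methods is established by Lee et al. (2014), Yen et al. (2014), and Lee and Wright (2026). Generalized self-concordance (Bach, 2010; Sun and Tran-Dinh, 2019) gives neighborhoods that shrink with $\max_i\|x_i\|_2$. Existing lower bounds for second order methods use specially constructed objectives (Cartis et al., 2010; Arjevani et al., 2019) or singular statistical models (Ho et al., 2020).

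Convergence trouble in Poisson regression is familiar in practice (Marschner, 2011; Larsson and Fabricius-Bjerre, 2026). Lerasle and Roche (2026) study the heavy tails of the Poisson Hessian under Gaussian design and their effect on the risk of the maximum likelihood estimator. Our proofs borrow leave-one-out comparisons (El Karoui et al., 2013; Ma et al., 2020) and the primal-dual witness argument (Wainwright, 2009).

**Motivation:** One would like to show that $T=\mathcal O(\log\log n)$ on typical data, at least with a good line search. The case of small $\|\theta^*\|_2$ looks especially favorable, since the origin is then sparse and close to the truth, and the Hessian there is nearly the identity on sparse vectors.

**Our Contribution:** We show that this improvement is impossible until $n/s$ reaches $\exp((1+o(1))\|\theta^*\|_2\sqrt{2\log n})$, which exceeds every power of $\log n$. The main lower bound holds even for step sizes chosen with full knowledge of the data. Two upper bounds show that its order and its range of validity are sharp. We know of no earlier growing lower bound of this kind for exact Newton directions with arbitrary step sizes in a regular, well-specified model.

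**Organization:** Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their scope. Section 5 and Appendix A prove the lower bounds. Appendix B proves the upper bounds.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm. Products and functions of vectors act entrywise, and $\varphi(a)=e^a-1-a$. "With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ may depend on fixed parameters, but not on $n$, the iteration, or the step sizes.

## 2 Proximal Newton Algorithm

Starting from $\theta_0=0$, the algorithm computes

$$\vartheta_t\in\operatorname*{argmin}_\vartheta\ \nabla\mathcal L(\theta_t)^\top(\vartheta-\theta_t)+\tfrac12(\vartheta-\theta_t)^\top\nabla^2\mathcal L(\theta_t)(\vartheta-\theta_t)+\lambda\|\vartheta\|_1,\tag{2.1}$$

and sets $\Delta_t=\vartheta_t-\theta_t$ and $\theta_{t+1}=\theta_t+\tau_t\Delta_t$. It stops when

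$$\omega(\theta_t):=\min_{\xi\in\partial\|\theta_t\|_1}\|\nabla\mathcal L(\theta_t)+\lambda\xi\|_\infty\le\varepsilon,\qquad\text{where }\varepsilon\le\lambda/8.$$

Algorithm 1 of Li et al. takes the largest $\tau_t\in\{1,\mu,\mu^2,\dots\}$ satisfying the Armijo condition with a fixed parameter $\alpha\in(0,1/2)$, and uses $\mu=0.9$. We allow a much larger class.

**Definition 2.1.** *A sequence of nonnegative step sizes is **valid** if either $\tau_t\le\sqrt{\log n}$ for all $t$, or $\mathcal F(\theta_t)\le\mathcal F(0)$ for all $t$.*

This includes exact line search and every damping rule, monotone or not. With $X$ the design matrix, we write

$$\sigma_t=\sum_{k<t}\tau_k,\quad \eta_t=X\theta_t,\quad w_t=e^{\eta_t},\quad u_t=X\Delta_t,\quad v_t=w_t(1+u_t)-y.$$

The optimality condition for (2.1) is

$$X^\top v_t/n+\lambda\xi_t=0,\qquad \xi_t\in\partial\|\vartheta_t\|_1.\tag{2.2}$$

## 3 Computational Theory

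The following assumptions are in force throughout.

**Assumption 1.** *The entries of $X$ are i.i.d. Rademacher or i.i.d. standard Gaussian. For a fixed $r>0$, $\theta^*$ equals $r/\sqrt s$ on a set $\mathcal S$ of size $s$ and is zero elsewhere.*

**Assumption 2.** *As $n\to\infty$, we have $d/n\to\infty$, $\log d=\mathcal O(\log n)$, and $s\log d/n\to0$. We take $\lambda=C_1\sqrt{\log d/n}$ for a fixed $C_1\ge16e^{r^2}$. Finally,*

$$\frac{\log(n/s)}L\to\gamma\in[0,\infty),\qquad\text{where }L=r\sqrt{2\log n}.$$

The Rademacher design satisfies the distributional conditions of Lemma 3.6 in Li et al. (2017), with constants uniform over $r\le1$. Any polylogarithmic ratio $n/s$ gives $\gamma=0$. By the law of large numbers,

$$\mathcal F(0)-\mathcal F(\theta^*)\to1-(1-r^2)e^{r^2/2}>0,\tag{3.1}$$

so the initial optimality gap is at least a constant.

### 3.1 Lower Bounds

For $\gamma<1$, let $N_*=(1-\gamma)L/\log\log n$.

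**Theorem 3.1** (Arbitrary Step Sizes). *Let $\gamma<1$ and fix $\nu>0$. W.h.p., simultaneously for all valid step sizes and all $t\le(1-\nu)N_*$,*

$$\mathcal F(\theta_t)\ge\mathcal F(0)-o(1)\qquad\text{and}\qquad\omega(\theta_t)>\lambda.$$

The two standard step size rules are slower still.

**Theorem 3.2** (Backtracking and Unit Steps). *Let $\gamma<1$ and fix $\nu>0$. W.h.p.:*

1. *Armijo backtracking with a fixed ratio $\mu\in(1/2,1)$ does not stop within $(\mu-\frac12-\nu)\log n$ iterations.*
2. *If $\tau_0=1$ and all later steps lie in $[0,1]$, the algorithm does not stop within $e^{(1-\gamma-\nu)L}$ iterations.*

These theorems have three consequences for the results of Li et al. (2017).

(1) Their Algorithm 1 uses at least $(0.4-o(1))\log n$ iterations. At their precision $\varepsilon\asymp n^{-1/2}$ this is $\Omega(\log(1/\varepsilon))$, the count associated with linear convergence.

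(2) No other line search reduces the count to $\mathcal O((\log\log n)^C)$.

(3) The origin is at distance $r$ from $\theta^*$, and $r$ is arbitrary. Hence (1.1) has no basin of quadratic convergence, in the sense of their Lemmas 6.4–6.6, whose radius depends only on the constants in their Lemma 3.6.

### 3.2 Upper Bounds

**Theorem 3.3** (The Order Is Attained). *Let the design be Gaussian and $0<\gamma<1$, and fix $\nu>0$. There are deterministic step sizes in $(0,1]$ such that w.h.p. $\mathcal F(\theta_t)\le\mathcal F(0)-c$ for some $t\le(2+\nu)N_*$.*

**Theorem 3.4** (Above the Threshold). *Let the design be Gaussian and $\gamma>1$. Take $\tau_0=e^{-r^2/2}$ and $\tau_t=1$ for $t\ge1$. W.h.p., $\omega(\theta_t)\le2^{-2^t}$ for all $2\le t\le\log n$.*

Thus, for Gaussian designs with $0<\gamma<1$, the least number of iterations that makes constant progress is $\Theta(\sqrt{\log n}/\log\log n)$. For $\gamma>1$, $\mathcal O(\log\log n)$ iterations reach precision $1/n$.

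**Remark 3.5.** *The objective bound of Theorem 3.1 for descent steps, and Theorems 3.3 and 3.4, also hold for the classical Newton method with $\lambda=0$, $d=s$ and $s\log n/n\to0$. The proofs are the same, with the support and sign verifications omitted.*

## 4 Discussions and Future Work

The mechanism behind Theorem 3.1 is as follows. Near the origin every observation has leverage about $s/n$, so the Newton direction moves its linear predictor by about $(s/n)y_i$. The counts range up to $e^L$. A long step therefore makes some predictor overshoot, and Newton steps then lower it by only about one per iteration.

A short step lets the Hessian adapt to the largest counts. However, the next range of counts is still unaffected, and it limits the next step in the same way. The total step length can grow only by a factor of about $\log n$ per iteration, starting from about $e^{-(1-\gamma)L}$.

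Our results are asymptotic and concern the first stage, started at the origin. They do not cover later DC stages, pathwise schemes, or starting weights computed from the counts. Theorem 3.3 matches the time to make constant progress. We have not determined the optimal time to terminate when $\gamma<1$, nor proved a matching upper bound at $\gamma=0$.

## 5 Proofs of Main Results

### 5.1 Preliminaries

Let $\delta=s/n=n^{-o(1)}$ and $\eta^*=X\theta^*$. Let $Z$ consist of the columns of $X$ in $\mathcal S$, with rows $z_i$. By symmetry, $\mathbb E[y_iz_i]=m\theta^*$ for a scalar $m$. Direct computation gives $m\to e^{r^2/2}$, with equality in the Gaussian case. We call $E\subset[n]$ **small** if $|E|\le s/\log^2n$, and we put $D_\ell=\{i:\eta_i^*>\ell\}$.

**Lemma 5.1.** *Fix $\nu>0$. There are constants $c_0,b_0>0$ such that w.h.p.:*

*(a) The eigenvalues of $Z^\top Z/n$ are $1+o(1)$, also after deleting any small set of rows, and $XX^\top\succeq dI/4$. For every small $E$ and every $J\subset\mathcal S$ with $|J|\ge(1-c_0)s$, the eigenvalues of $Z_{EJ}Z_{EJ}^\top$ lie in $[s/2,2s]$.*

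*(b) $\|\eta^*\|_\infty\le(1+o(1))L$ and $y_i\le2e^{\eta_i^*}+\log^2n$ for all $i$. Also, $y_i\ge e^{\eta_i^*}/2$ whenever $e^{\eta_i^*}\ge\log^2n$.*

*(c) The norms of $y$, $y-1$ and $e^{\eta^*}$ are at most $1.5e^{r^2}\sqrt n$. The norms of $Z^\top(y-1-m\eta^*)/n$ and $Z^\top(y-e^{\eta^*})/n$ are at most $\sqrt{\delta\log n}$.*

*(d) For all integers $\ell\in[\nu L,(1-\nu)L]$, we have $|D_\ell|=n^{1-(\ell/L)^2+o(1)}$ and $|D_{\ell+b_0}|\le e^{-5L}|D_\ell|$.*

*Proof.* A $p\times k$ matrix with such entries, $p\ge k$, has singular values in $\sqrt p\pm C(\sqrt k+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1). There are at most $\exp((c_0\log(e/c_0)+o(1))s)$ pairs $(E,J)$, so a union bound applies for small $c_0$. Deleting a small set changes $Z^\top Z/n$ by at most $2\delta$. This proves (a).

Part (b) follows from sub-Gaussian and Poisson tail bounds. Part (c) follows from the law of large numbers and Markov's inequality, since the last two vectors are centered with second moment $\mathcal O(\delta)$.

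For (d), let $\bar\Phi$ be the standard normal tail. Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) gives $\mathbb P(\eta_i^*>\ell)=(1+o(1))\bar\Phi(\ell/r)$ uniformly for $0\le\ell\le L$, as $L=o(s^{1/6})$. The $\mathcal O(L)$ binomial counts involved have means at least $n^c$, so all of them concentrate. Finally, $\bar\Phi(x+h)\le e^{-xh}\bar\Phi(x)$, so $b_0=6r^2/\nu$ suffices. ∎

By (a), any values $b_E$ on a small set can be interpolated. That is, there is a vector $a$ supported on $J$ with

$$Z_Ea=b_E,\qquad\|a\|^2\le2\|b_E\|^2/s.\tag{5.1}$$

A **restricted run** is the algorithm applied to $Z$ in place of $X$. When we delete observations from a run, we keep the factor $1/n$ and the step sizes. On the exceptional event that a restricted subproblem has no unique solution, we set its direction to zero.

If a $c$-strongly convex subproblem has minimizer $\vartheta$ and a subgradient $\zeta$ at $\vartheta'$, then

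$$\|\vartheta-\vartheta'\|\le\|\zeta\|/c.\tag{5.2}$$

When $\vartheta'$ solves another subproblem with the same penalty, we may take $\zeta$ to be the difference of the two smooth gradients at $\vartheta'$.

For example, let $\Delta_0^i$ be the first restricted direction without observation $i$. By (5.2) its norm is at most $C$. It is independent of $z_i$, so w.h.p. $|z_i^\top\Delta_0^i|\le\log n$ for all $i$. Then (5.2) gives

$$\|\Delta_0-m\theta^*\|\le C\sqrt{\delta\log n},\quad \sqrt s\|\Delta_0-\Delta_0^i\|\le C\delta(y_i+\log n),\quad |u_{0,i}|\le C(\delta y_i+\log n).\tag{5.3}$$

The next lemma applies to the full problem and shows that an overshoot is slow to repair.

**Lemma 5.2.** *On the event of Lemma 5.1:*

*(a) At any iterate, $u_{t,i}\ge-1-2n\lambda/w_{t,i}$ for all $i$.*

*(b) If $\omega(\theta)\le\lambda$, then $\max_ie^{x_i^\top\theta}\le5n\lambda=n^{1/2+o(1)}$.*

*(c) If $\max_ix_i^\top\theta\ge2\log n$, then $\mathcal F(\theta)>\mathcal F(0)$.*

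*Proof.* Since $XX^\top\succeq dI/4$, every $v$ satisfies $\|v\|\le2\|X^\top v\|_\infty$. So (2.2) gives $\|v_t\|\le2n\lambda$, and (a) follows from $u_t=-1+(y+v_t)/w_t$. In (b), the same inequality gives $\|e^{X\theta}-y\|\le4n\lambda$, while $\|y\|_\infty=n^{o(1)}$. In (c), one term of $n\mathcal L(\theta)$ is at least $n^2/2$. The others sum to at least $-\|y\|^2\ge-Cn$, because $e^a-ya\ge-y^2$. ∎

### 5.2 Proof of Theorem 3.1

Fix $0<\nu<(1-\gamma)/4$. A **level** is an integer $\ell\in[(\gamma+\nu)L,(1-\nu)L]$. Put $A_\ell=\delta e^\ell$ and $\kappa=1/\log\log n$. Every $A_\ell$ exceeds any fixed power of $\log n$. The next two lemmas are proved in Appendix A.

**Lemma 5.3** (Jump Lemma). *W.h.p., for every level $\ell$, every $t\le\log n$, and all nonnegative step sizes with $\sigma_tA_\ell\le\kappa$, the restricted run satisfies:*

*(a) $\|\Delta_t\|\le C$, and $|\eta_{t,i}|\le1$ outside a small set.*

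*(b) Some observation $i$ has $\eta_{t,i}\ge-1$ and $u_{t,i}\ge cA_\ell$.*

*(c) $\|v_t-v_0\|\le C\sqrt n\,(\sigma_tA_\ell+n^{-c})$.*

Call $(\tau_0,\dots,\tau_{t-1})$ **tame** if $t\le\log n$, $\sigma_t\le e^{-2\nu L}$, and the restricted run has $\eta_{k,i}\le3\log n$ for all $i$ and all $k\le t$.

**Lemma 5.4.** *W.h.p., for every tame sequence, the full and restricted runs have the same directions $\Delta_0,\dots,\Delta_t$.*

Let $A_+=e^{(1-\gamma-\nu+o(1))L}$ be the largest $A_\ell$, and set

$$B=\log n\,(\log\log n)^2,\qquad\bar\sigma_t=\frac{\kappa B^t}{A_+},\qquad N=\Big\lfloor\frac{(1-\gamma-4\nu)L}{\log\log n}\Big\rfloor.$$

Then $\bar\sigma_N\le e^{-(3\nu-o(1))L}$. Hence each $t\le N$ has a level $\ell$ with $\kappa/e\le\bar\sigma_tA_\ell\le\kappa$.

Let $t_0$ be the first time that some predictor exceeds $3\log n$. We claim that $\sigma_t\le\bar\sigma_t$ whenever $t\le N$ and $t<t_0$. This is clear for $t=0$. Suppose it holds up to time $t$, and that $t+1<t_0$. By Lemma 5.4 the two runs agree so far. Lemma 5.3(b) then gives $-1+c\tau_tA_\ell\le3\log n$, so

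$$\tau_t\le C\bar\sigma_t\log n/\kappa\le(B-1)\bar\sigma_t.$$

This proves the claim.

For such $t$, the iterate is supported on $\mathcal S$ and $\|\theta_t\|\le C\bar\sigma_N=o(1)$. Convexity of $\mathcal L$ gives $\mathcal F(\theta_t)\ge\mathcal F(0)-o(1)$. Convexity of $\mathcal F$ and (3.1) give

$$c\le\mathcal F(\theta_t)-\mathcal F(\theta^*)\le\omega(\theta_t)\|\theta_t-\theta^*\|_1\le C\sqrt s\,\omega(\theta_t).$$

Since $\lambda\sqrt s\to0$, we get $\omega(\theta_t)>\lambda$.

It remains to treat $t_0\le t\le N$. By Lemma 5.2(c), a valid sequence that reaches this case has all steps at most $\sqrt{\log n}$. By Lemma 5.2(a), the overshooting predictor falls by at most $2N\sqrt{\log n}=o(\log n)$ in total. It stays above $2\log n$, so Lemma 5.2(b,c) gives both conclusions. As $\nu$ is arbitrary, the theorem follows. ∎

### 5.3 Proof of Theorem 3.2

Write $u=u_0$ and $U=\max_iu_i$. Lemmas 5.3 and 5.4 at $t=0$, with $\nu$ arbitrarily small, together with (5.3) give $U=e^{(1-\gamma+o(1))L}$.

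By Lemma 5.2, while a predictor exceeds $(\frac12+\nu)\log n$, the algorithm cannot stop, and a step in $[0,1]$ lowers that predictor by at most $1+o(1)$. A unit first step creates a predictor equal to $U$. This proves part 2.

For part 1, multiply (2.2) by $\Delta_0$ to obtain $\nabla\mathcal L(0)^\top\Delta_0+\lambda\|\Delta_0\|_1=-\|u\|^2/n$. The Armijo condition at the origin therefore reads

$$\frac1n\sum_i\varphi(\tau u_i)\le(1-\alpha)\tau\frac{\|u\|^2}n,\tag{5.4}$$

and $\|u\|^2/n\asymp1$ by (5.3).

Take $\tau=(1-3\nu)\log n/U$, which is both $o(1)$ and $n^{-o(1)}$. If $\tau u_i>1$, then (5.3) and Lemma 5.1(b) force $\eta_i^*\ge(1-o(1))L$. By Lemma 5.1(d), at most $n^{2\nu}$ indices have this property, and they contribute at most $n^{-\nu}$ to the left side of (5.4). The other indices contribute $\mathcal O(\tau^2)$, since $\varphi(a)\le a^2$ for $a\le1$.

Thus (5.4) holds at $\tau$, and by convexity at every smaller step. Backtracking accepts some $\tau_0\ge\mu\tau$, which creates a predictor of at least $\mu(1-3\nu)\log n$. Part 1 follows because $\nu$ is arbitrary. ∎

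## A Proof of Intermediate Results for Theorem 3.1

Fix a level $\ell$, and write $D=D_\ell$ and $A=A_\ell$. The **reference run** is the restricted run with the observations in $D$ deleted and the step sizes rounded down to multiples of $1/n$. Its quantities carry primes. We define $\eta',w',u'$ on all $n$ rows, and set $v_D'=0$.

### A.1 The Reference Run

**Lemma A.1.** *W.h.p., under the conditions of Lemma 5.3,*

$$\|\eta_t'\|_\infty=o(1),\quad\|u_t'\|_\infty\le CA,\quad\|(u_t')_D\|_\infty\le C\log^2n,$$

$$\|\vartheta_t'-m\theta^*\|=o(1),\quad\|\Delta_t'\|\le C,\quad\|v_t'-v_0'\|\le C\sqrt n\,\sigma_tA.$$

*Proof.* We drop the primes. A superscript $i$ denotes the reference run with observation $i$ also deleted, so that nothing changes when $i\in D$. That run is a function of the other observations.

There are $e^{\mathcal O(\log^2n)}$ choices of $i$, $\ell$, $t$ and rounded steps. By a sub-Gaussian union bound, w.h.p. all of them satisfy

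$$|z_i^\top\Delta_t^i|\le\log^2n\,\|\Delta_t^i\|.\tag{A.1}$$

Put $e_t=\sqrt s\max_i\|\Delta_t-\Delta_t^i\|$. Since $\|z_j\|^2\le2s$, comparing first with the $j$-th deleted run gives

$$\|u_t\|_\infty,\ \|u_t^i\|_\infty\le U_t:=\log^2n\,\|\Delta_t\|+3e_t.$$

We prove by induction that $\|\Delta_t\|\le mr+1$ and $e_t\le C_2A$, for a large constant $C_2$. Assume this before time $t$. Then $\|\theta_t\|\le C\sigma_t$. Moreover, $\|\eta_t\|_\infty$, $\|\eta_t^i\|_\infty$ and $\sqrt s\|\theta_t-\theta_t^i\|$ are $\mathcal O(\kappa)=o(1)$. Thus all weights are $1+o(1)$, and all subproblems at time $t$ are $\frac12$-strongly convex.

At time zero, (5.2) and Lemma 5.1 give

$$\|\vartheta_0-m\theta^*\|\le C\sqrt{\delta\log n}+n^{o(1)}\sqrt{|D|/n}=o(1).$$

For $t\ge1$, the smooth gradients of the subproblems at times $t$ and $0$, evaluated at $\vartheta_0$, differ by $Z^\top g/n$. For each retained row $j$,

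$$|g_j|=|w_{t,j}(1+u_{0,j}-\eta_{t,j})-(1+u_{0,j})|=\mathcal O(A|\eta_{t,j}|).$$

Hence $\|\vartheta_t-\vartheta_0\|=\mathcal O(\sigma_tA)=o(1)$, which proves the bound on $\Delta_t$.

Next compare the subproblems with and without $i$, at the point $\vartheta_t^i$. Row $j\ne i$ enters the gradient difference with a coefficient of size at most $C(1+U_t)|z_j^\top(\theta_t-\theta_t^i)|$. Row $i$ enters with a coefficient of size at most $C(e^\ell+U_t)$. By (5.2),

$$e_t\le o(1)(1+U_t)+C\delta(e^\ell+U_t).$$

Absorbing the $o(e_t)$ terms gives $e_t\le CA$, with $C$ independent of $C_2$ for large $n$. This closes the induction.

The bound on $D$ is (A.1). The last bound follows from $v_t-v_0=(w_t-1)(1+u_t)+Z(\Delta_t-\Delta_0)$ on $D^c$. ∎

### A.2 Proof of Lemma 5.3

Some observations in $D$ may have acquired very large weights, and we do not track them. The argument works because they form a vanishing fraction of $D$. Put

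$$\rho=A\sqrt{|D|/s}=e^\ell\sqrt{s|D|}/n\le n^{-c}.$$

We prove by induction that $\|\Delta_t-\Delta_t'\|\le C_3\rho$. Assume this before time $t$, and omit the index $t$.

**Step 1: few predictors have moved.** Let $p=\theta-\theta'$ and $q=Zp$. Then $\|p\|\le C_3\sigma_t\rho+Ct/n$, so

$$A\|p\|=o(\rho),\qquad s\|p\|^2=o(|D|).$$

Let $E=\{i:|q_i|>1/2\}$. Every small subset $E'$ of $E$ has $|E'|/4\le2s\|p\|^2$. Since $|D|\le n^{1-c}$, the set $D\cup E$ is itself small, with $|E|=o(|D|)$ and $\|q_E\|^2=o(|D|)$. Outside $E$ we have $|\eta_i|\le1$.

Let $D^\circ=D\setminus(E\cup D_{\ell+b_0})$. Lemma 5.1(b,d) gives

$$|D^\circ|=(1-o(1))|D|,\qquad e^\ell/2\le y_i\le Ce^\ell\ \text{ on }D^\circ,\qquad\|y_{D\setminus D^\circ}\|=o(e^\ell\sqrt{|D|}).$$

**Step 2: expansion around $\vartheta'$.** Put $b=1+u'-q$ and

$$\Psi(a)=\|\vartheta'+a\|_1-\|\vartheta'\|_1-\xi'^\top a\ge0.$$

By the reference optimality condition $\lambda\xi'=-Z^\top v'/n$, the restricted subproblem at $\vartheta'+a$ equals a constant plus

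$$G(a)=\frac1{2n}\sum_{i\notin E}w_i(z_i^\top a)^2+\frac1{2n}\sum_{i\in E}w_i(b_i+z_i^\top a)^2+\lambda\Psi(a)-\pi^\top a+\zeta^\top a.$$

Here $\pi=\frac1n\sum_{i\in D^\circ}y_iz_i$ has norm at most $C\rho$, and $\zeta=Z^\top g/n$ with

$$g_i=w_ib_i\mathbb 1(i\notin E)-v_i'-y_i\mathbb 1(i\notin D^\circ).$$

Outside $D\cup E$, we have $|g_i|=|w_ib_i-w_i'(1+u_i')|\le CA|q_i|$. These rows contribute at most $CA\|p\|=o(\rho)$ to $\|\zeta\|$.

On $D\cup E$, we have $|g_i|\le CA+y_i\mathbb 1(i\in D\setminus D^\circ)$, and $A=o(e^\ell)$. These rows contribute at most $\sqrt{2s}\cdot o(e^\ell\sqrt{|D|})/n=o(\rho)$. Thus $\|\zeta\|=o(\rho)$.

**Step 3: a test vector.** By Lemma A.1, the set $J=\{j:\vartheta_j'\ge r/(2\sqrt s)\}$ has size $(1-o(1))s$. Use (5.1) to choose $a_0$ supported on $J$ with

$$z_i^\top a_0=-b_i\ \text{ on }E,\qquad z_i^\top a_0=A/36\ \text{ on }D^\circ.$$

Since $\|b_E\|=o(A\sqrt{|D|})$, we have $\|a_0\|^2\le(2+o(1))\rho^2/36^2$.

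We now evaluate $G(a_0)$. Its first sum is at most $3\|a_0\|^2$. Its second sum vanishes, whatever the weights on $E$ are. The inequality $|x+h|-x-h\le h^2/(2x)$ for $x>0$ gives $\lambda\Psi(a_0)\le\lambda\sqrt s\|a_0\|^2/r=o(\rho^2)$. Finally, $\pi^\top a_0\ge(1-o(1))\rho^2/72$. Therefore

$$G(a_0)\le-\rho^2/200.$$

The minimizer $a=\vartheta-\vartheta'$ thus satisfies

$$c\|a\|^2-\pi^\top a+\zeta^\top a\le-\rho^2/200.$$

It follows that $\|a\|\le C\rho$ and $\pi^\top a\ge c\rho^2$, with constants independent of $C_3$ for large $n$. Since $\Delta-\Delta'=a-p$, the induction closes and part (a) holds.

Because $\frac1n\sum_{D^\circ}y_i\le C\rho^2/A$, some $i\in D^\circ$ has $z_i^\top a\ge cA$. For this $i$,

$$u_i=z_i^\top a+u_i'-q_i\ge cA-C\log^2n.$$

This proves (b).

**Step 4: the residual.** Outside $D\cup E$, the vector $v-v'=g+wZa$ has norm at most $C\sqrt n\rho$. Both $\vartheta$ and $\vartheta'$ are positive on a set $J'$ of $(1-o(1))s$ coordinates. The two optimality conditions therefore give $(Z^\top(v-v'))_{J'}=0$, and Lemma 5.1(a) yields

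$$\sqrt{s/2}\,\|(v-v')_{D\cup E}\|\le Cn\rho.$$

Hence $\|v-v'\|\le n^{1/2-c}$. Applying this at times $t$ and $0$, together with Lemma A.1, proves (c). ∎

### A.3 Proof of Lemma 5.4

Condition on $(Z,y)$. This fixes all restricted runs, while the columns $X_j$ with $j\notin\mathcal S$ remain independent. The vector $v_0$ is a Lasso residual, so $\|v_0\|\le\|y-1\|$. Thus w.h.p.

$$\max_{j\notin\mathcal S}|X_j^\top v_0|\le2\sqrt{\log d}\,\|v_0\|\le n\lambda/2.$$

Lemma 5.3 at the lowest level applies to every tame sequence. It gives $\|v_t-v_0\|\le\sqrt n\,e^{-\nu L/2}$, bounded directions, and Hessians at least $cI$. The weights are at most $n^3$. By (5.2), $\Delta_k$ and $v_k$ are therefore $n^C$-Lipschitz functions of $\theta_k$ along tame runs.

Consequently, $v_t$ is $n^{Ct}$-Lipschitz on the set of tame sequences in $[0,1]^t$. The possible vectors $v_t-v_0$ have a $(1/n)$-net of size $\exp(C\log^3n)$. A union bound over the net gives, w.h.p. and uniformly,

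$$\max_{j\notin\mathcal S}|X_j^\top(v_t-v_0)|\le\sqrt n\,e^{-\nu L/2}\log^2n+1=o(n\lambda).$$

So the restricted solution satisfies (2.2), with strict inequality $|\xi_j|<1$ off $\mathcal S$. All minimizers of (2.1) have the same fitted values, hence the same $v_t$. They are therefore supported on $\mathcal S$, where the minimizer is unique. Induction on $t$ completes the proof. ∎

## B Proofs of the Upper Bounds

The design is now Gaussian and the step sizes are deterministic. We analyze Newton's method for the smooth function $f(\theta)=\mathcal L(\theta)+\lambda\mathbf 1^\top\theta$ on $\mathbb R^{\mathcal S}$. The bounds (5.3) hold for it by the same proof.

**Lemma B.1.** *W.h.p., for $t\le\log n$, this run agrees with the proximal Newton run as long as $\|v_t\|\le4e^{r^2}\sqrt n$ and $\vartheta_t$ is within $r/(6\sqrt{\log n})$ of $\theta^*$ or $m\theta^*$.*

*Proof.* Rotations fixing $\mathbf 1$ preserve the law of the data and commute with the iteration. The component of $\vartheta_t$ orthogonal to $\mathbf 1$ therefore has a uniformly distributed direction. W.h.p. its entries are at most $3\sqrt{\log n/s}$ times its norm, so all entries of $\vartheta_t$ are positive. By independence, w.h.p. $|X_j^\top v_t|\le2\sqrt{\log d}\|v_t\|\le n\lambda/2$ for all $j\notin\mathcal S$. We conclude as in Appendix A.3. ∎

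### B.1 Proof of Theorem 3.3

Let $\beta\in(0,1)$ be a small constant. In this proof, $c$ and $C$ do not depend on $\beta$. Put

$$B=\frac{\sqrt{\log n}}{\log\log n},\qquad N=\Big\lceil\frac{(1-\gamma+\nu)L}{\log B}\Big\rceil,\qquad\sigma_t=\frac{\beta B^{t-N}}{\sqrt{\log n}}\quad(1\le t\le N),\qquad\tau_N=\beta^2.$$

Since $\nu$ is arbitrary, it suffices to prove $\mathcal F(\theta_{N+1})\le\mathcal F(0)-\Omega(1)$. Note that $\tau_0\delta\|y\|_\infty=o(1)$, that $\tau_t\ge n^{-o(1)}$, and that $(C\log n)^N=n^{o(1)}$. Let $D=D_{\lfloor\gamma L/2\rfloor}$. Then $|D|\le n^{1-c}$, and $\delta y_j=o(1)$ off $D$.

**Step 1: linear algebra.** Let $H=Z^\top\operatorname{diag}(w)Z/n$, possibly with one row deleted, where the weights are positive and lie in $[c,C]$ off $D$. Then $H\succeq cI$, and every vector $b$ satisfies

$$\|H^{-1}Z^\top(wb)/n\|\le C\big(\|b\|/\sqrt n+\|b_D\|/\sqrt s\big).\tag{B.1}$$

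Indeed, the vector on the left minimizes $\sum_jw_j(z_j^\top a-b_j)^2$, and (B.1) follows by comparing with the interpolant (5.1) of $b_D$. In particular, Newton directions at such weights have norm at most $C$.

If row $i$ is the deleted one, then

$$z_i^\top H^{-1}z_i/n\asymp\delta.\tag{B.2}$$

For the lower bound, use $z_i^\top H^{-1}z_i\ge(z_i^\top a)^2/(a^\top Ha)$, where $a$ interpolates $1$ at $i$ and $0$ on $D\setminus\{i\}$.

**Step 2: deleting one observation.** Fix $i$. Primes now denote the run without observation $i$, whose design is $Z'$ and whose Hessians are $H_k'$. Put $p_k=\theta_k-\theta_k'$ and $q_k=Z'p_k$. Subtracting the two optimality conditions gives the exact identity

$$\vartheta_k-\vartheta_k'=M_kp_k-H_k'^{-1}\big(z_iv_{k,i}+Z'^\top R_k\big)/n,\tag{B.3}$$

where, on the rows other than $i$,

$$M_k=-H_k'^{-1}Z'^\top\operatorname{diag}(w_k'u_k')Z'/n,\qquad R_k=(w_k-w_k')(u_k-u_k')+w_k'(1+u_k')\varphi(q_k).$$

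Let $P_{t,i}=\sum_{k<t}\tau_k|u_{k,i}|$. We prove by induction on $t\le N$ that, for all $i$ and all $k<t$,

$$P_{t,i}\le\frac{\log n}{\sqrt{\log\log n}},\quad\sum_{l<t}\tau_l\|(u_l)_{D^c}\|_\infty\le1,\quad\|u_k-u_k'\|_4\le n^{-1/5},\quad\|R_k\|\le n^{-2/5}.\tag{B.4}$$

Assume (B.4) at time $t$. All weights up to time $t$ are then $n^{o(1)}$, and Step 1 applies to both runs. In particular, $\|M_k\|\le C\|u_k'\|_\infty$ by (B.1). For $k<t$, define

$$T_k=(1-\tau_k)I+\tau_kM_k,\qquad J_k=T_{t-1}\cdots T_{k+1}H_k'^{-1},\qquad a_k=-\tau_k\delta v_{k,i}.$$

We have $\|T_k\|\le C\log n$, so $\|J_k\|\le n^{o(1)}$. Also $|a_k|\le n^{o(1)}$. Iterating (B.3) gives

$$\Big\|p_t-\sum_{k<t}a_kJ_kz_i/s\Big\|\le n^{-9/10+o(1)}.\tag{B.5}$$

Each matrix $K\in\{J_k,M_tJ_k,H_t'^{-1}\}$ is a function of the other observations. Gaussian tail bounds and the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) give, w.h.p. for all $i,k,t$,

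$$\|Z'Kz_i\|_\infty+|z_i^\top Kz_i-\operatorname{tr}K|\le C\sqrt{s\log n}\,\|K\|.\tag{B.6}$$

Hence $\|q_t\|_4\le n^{-1/4+o(1)}$. Put $U=1+\|u_t\|_\infty$ and $x=\|u_t-u_t'\|_4$. Hölder's inequality gives

$$\|R_t\|\le n^{-1/4+o(1)}x+n^{-1/2+o(1)}U.$$

Multiply (B.3) by $Z'$, and use (B.5), (B.6), $\|M_t\|\le C(U+x)$ and $|v_{t,i}|\le n^{o(1)}U$. This gives $x\le n^{-1/4+o(1)}(U+x)$. Therefore

$$x\le n^{-1/4+o(1)}U,\qquad\|R_t\|\le n^{-1/2+o(1)}U.\tag{B.7}$$

Form $\bar M_t$ and $\bar J_k$ by dropping the rows in $D$ from every factor, keeping $w'$ and $u'$. By (B.4), $\|\bar J_k\|\le C$. The nuclear norm of $\bar M_t$ is at most $Cs\|u_t'\|_1/n\le Cs$. The difference $M_tJ_k-\bar M_t\bar J_k$ has rank at most $CN|D|$ and norm at most $n^{o(1)}U$. Thus

$$|\operatorname{tr}(M_tJ_k)|/s\le C+n^{-c}U.$$

Now multiply (B.3) by $z_i^\top$. With $V_t=\sum_{k<t}|a_k|$, we obtain from (B.2) and (B.5)–(B.7) that

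$$\eta_{t,i}+u_{t,i}=\psi_t-h_tv_{t,i},\qquad h_t\asymp\delta,\qquad|\psi_t-z_i^\top\vartheta_t'|\le CV_t+n^{-c}U.\tag{B.8}$$

By independence, w.h.p. $|z_i^\top\vartheta_t'|\le C\sqrt{\log n}$.

**Step 3: the scalar recursion.** We omit the index $i$. Solving (B.8) for $u_t$ gives

$$u_t=g_t+e_t,\qquad g_t=\frac{h_ty}{1+h_tw_t}\ge0,\qquad|e_t|\le|\psi_t|+|\eta_t|+1.$$

Maximizing over $i$ shows that $U\le n^{o(1)}+n^{-c}U$. So $U\le n^{o(1)}$, and (B.7) propagates the last two bounds in (B.4).

By (B.8) at earlier times, $|a_k|\le C\tau_k(|\psi_k|+|\eta_k|+|u_k|)$. Summing and using $\sigma_t\le1/\sqrt{\log n}$ gives $V_t\le C(1+P_t)$. Hence

$$|e_t|\le C(\sqrt{\log n}+P_t).$$

There are two cases.

- If $P_t\ge5L$, then $\eta_t\ge P_t-2\sum_{k<t}\tau_k|e_k|\ge2L$. So $g_t\le y/w_t\le1$, and $P_{t+1}\le(1+C\tau_t)P_t$.
- If $P_t<5L$, then $\sum_{k<t}\tau_k|e_k|\le C$. For all $k<t$ we get $\eta_t\ge\eta_k-C$, and so $g_t\le Cg_k$. Therefore $\sigma_tg_t\le C\sum_{k<t}\tau_kg_k\le CL$.

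We have $\tau_0g_0=o(1)$, and $\tau_t\le B\sigma_t$ for $1\le t<N$. The two cases thus give $P_{t+1}\le CBL=\mathcal O(\log n/\log\log n)$ for $t<N$.

Off $D$ we have $g_t=o(1)$ and $P_t\le1$, so $|u_t|\le C\sqrt{\log n}$. The second quantity in (B.4) is therefore at most $C\beta\le1$. This closes the induction.

**Step 4: the last step.** Let $\chi=\max_{t\le N}\|\Delta_t-m\theta^*\|$. On $D^c$, apply $\|b\|_4^2\le\|b\|_\infty\|b\|$ to $b=u_t-m\eta^*$. Since $\|\eta^*\|_4^4\le Cn$ w.h.p., this gives

$$\|(u_t)_{D^c}\|_4^2\le C\sqrt n\,(1+\chi\sqrt{\log n}).$$

We have $Z^\top(v_t-v_0)=0$ and $v_t-v_0=Z(\Delta_t-\Delta_0)+(w_t-1)(1+u_t)$. The last vector has entries $n^{o(1)}$ on $D$. Hölder's inequality on $D^c$ then yields

$$\|\Delta_t-\Delta_0\|+\|v_t-v_0\|/\sqrt n\le n^{-c}+C\sigma_t(1+\chi\sqrt{\log n}).$$

With (5.3), this gives $\chi\le C\beta/\sqrt{\log n}$ for small $\beta$. Lemma B.1 applies, and $\|\theta_{N+1}-\beta^2m\theta^*\|=o(1)$.

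For $i\in D$, Step 3 gives $\eta_{N+1,i}\le o(\log n)+C\beta^2L/\sigma_N\le C\beta\log n$. For small $\beta$, these rows contribute $o(1)$ to $\frac1n\sum_ie^{\eta_{N+1,i}}$.

For $i\notin D$, it gives $\eta_{N+1,i}\le C+|z_i^\top\vartheta_N'|$. By independence and Markov's inequality, $\frac1n\sum_{i\notin D}e^{2\eta_{N+1,i}}$ is bounded in probability. Set $a=\beta^2m\in(0,1)$. The bound $|e^b-e^{b'}|\le(e^b+e^{b'})|b-b'|$ and the Cauchy–Schwarz inequality give

$$\mathcal F(\theta_{N+1})=\mathcal F(a\theta^*)+o_P(1)=e^{a^2r^2/2}-ar^2e^{r^2/2}+o_P(1).$$

The limit is strictly less than $1=\mathcal F(0)$. ∎

### B.2 Proof of Theorem 3.4

Let $w^*=e^{\eta^*}$ and $Y=e^{(1+\gamma)L/2}$. W.h.p., $Y$ bounds every $y_i$ and $w_i^*$, and $\delta Y\le e^{-cL}$.

Truncate the matrices $w_i^*z_iz_i^\top/n$ to the event $\{w_i^*\le Y,\ \|z_i\|^2\le2s\}$. Each then has norm $o(1/\log n)$, and their expected sum is $m(I+\theta^*\theta^{*\top})+o(1)$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) shows that w.h.p. $\nabla^2f(\theta^*)$ has eigenvalues in $[c,C]$. The same holds at any $\theta$ with $\|Z(\theta-\theta^*)\|_\infty\le1$, also after deleting one row. Moreover,

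$$\|Z^\top(w^*b)\|/n\le C\|a\|\qquad\text{whenever }|b|\le|Za|\text{ entrywise}.\tag{B.9}$$

For a vector $a$ computed from the run, let $a^i$ be its counterpart in the run without observation $i$. Define

$$[a]=\log n\,\|a\|+\sqrt s\max_i\|a-a^i\|.$$

As in Appendix A.1, independence gives w.h.p. $\|Za\|_\infty,\|Za^i\|_\infty\le C[a]$ for $a\in\{\Delta_t,\theta_t-\theta^*\}$ and $t\le\log n$.

Let $g_t=\nabla f(\theta_t)$ and $H_t=\nabla^2f(\theta_t)$. Since $\theta_1=\Delta_0/m$, (5.3) gives $[\theta_1-\theta^*]=o(1)$. Lemma 5.1(c) and (B.9) then give $[g_1]=o(1)$.

Suppose that $[\theta_t-\theta^*]$ and $[g_t]$ are below a small constant. We have

$$\Delta_t-\Delta_t^i=-H_t^{-1}\big(g_t-g_t^i+(H_t-H_t^i)\Delta_t^i\big),$$

and (B.9) gives

$$\sqrt s\,\|(H_t-H_t^i)\Delta_t^i\|\le C[\Delta_t]\big([\theta_t-\theta^*]+\delta Y\big).$$

Absorbing this term yields $[\Delta_t]\le C[g_t]$.

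After a unit step, $g_{t+1}=Z^\top(w_t\varphi(u_t))/n$. By (B.9), $\|g_{t+1}\|\le C[\Delta_t]\|\Delta_t\|$ and

$$\|g_{t+1}-g_{t+1}^i\|\le C\Big([\Delta_t]\,\|\Delta_t-\Delta_t^i\|+[\Delta_t]^2\|\theta_t-\theta_t^i\|+[\Delta_t]^2\,Y\sqrt s/n\Big).$$

Therefore $[g_{t+1}]\le C[g_t]^2$. It follows that $\sum_{t\ge1}[\Delta_t]=o(1)$, so the supposition persists and $[\theta_t-\theta^*]=o(1)$ throughout.

Both $\|v_t\|$ and $\|w_t-y\|$ are at most $4e^{r^2}\sqrt n$. Thus Lemma B.1 applies, and its independence argument also gives $|\nabla_j\mathcal L(\theta_t)|\le\lambda/2$ off $\mathcal S$. We conclude that

$$\omega(\theta_t)\le\|g_t\|\le(C[g_1])^{2^{t-1}}\le2^{-2^t}.\qquad∎$$
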